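# Bouligand Subdifferential and Newton Differentiability of Total Variation-Based Variational Inequalities in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution operator of the variational inequality of the second kind with the total variation seminorm on a simply connected planar domain, without discretization or regularization. At every control in $H^1$, with perturbations measured in $L^2$, we determine the entire Bouligand subdifferential. It is convex, and its extreme points correspond to partitions of a canonical biactive set into families of closed curves. We also prove that the solution operator is Newton differentiable from $L^2$ to $H_0^1$ at these controls. No assumption is made on the active set or the free boundary. As applications, we obtain a multiplier system equivalent to Bouligand stationarity under control constraints and a superlinearly convergent Newton method in function space.

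## 1. Introduction

This paper concerns generalized derivatives of the solution operator $S:u\mapsto y$ of the variational inequality (VI)

$$
y\in V,\qquad \int_\Omega\nabla y\cdot\nabla(v-y)+\int_\Omega|\nabla v|-\int_\Omega|\nabla y|\ge\langle u,v-y\rangle\quad\forall v\in V. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain and $V=H_0^1(\Omega)$. The inequality describes the flow of a Bingham fluid through a pipe with cross-section $\Omega$ [17]. Let $D_S$ be the set of Gâteaux points of $S:L^2(\Omega)\to V$. The object of interest is the Bouligand subdifferential

$$
\partial_BS(u)=\{G\in\mathcal L(V^*,V):\ \exists\,u_n\in D_S,\ u_n\to u\text{ in }L^2(\Omega),\ S'(u_n)h\rightharpoonup Gh\ \ \forall h\in V^*\}.
$$

For the obstacle problem, the corresponding theory is well developed. Mignot [16] found the directional derivative, Rauls and Wachsmuth [18] the Bouligand subdifferential, and Christof and Wachsmuth [8, 9] proved Newton differentiability. Subdifferentials for a nonsmooth semilinear equation were determined in [5]. These results rely on pointwise convexity, polyhedricity or a superposition structure. Without polyhedricity the derivative contains a curvature term, whose dependence on the control is identified as an obstruction in [9, Remark 3.9].

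For inequalities of the second kind, optimality systems were obtained by regularization in [11], and by directional differentiation under structural assumptions in [13]; see also [7]. Christof [4] proved directional differentiability for (1.1) under assumptions on the regularity of the state and the geometry of the active set. In view of such restrictions, De los Reyes [12] studied the discrete total variation. He described Bouligand derivatives by linear systems indexed by partitions of the biactive set and used them in the trust-region framework of [6]. To our knowledge, neither the Bouligand subdifferential nor Newton differentiability was known for (1.1) itself.

Our first goal is to determine $\partial_BS(u)$. The difficulty is that the linearized equations have the coefficient $1/|\nabla y_n|$, and that the active sets of the states $y_n=S(u_n)$ need not converge. We decompose the linearized states into closed level curves. A weighted second-order estimate shows that few of these curves connect the inactive region to the nearly active one. In the nearly active region they approximately solve an ordinary differential equation, but may traverse its trajectories back and forth. A cancellation lemma removes these excursions.

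Our second goal is Newton differentiability. We construct a positive Jacobi field along almost every curve in the biactive set and use it to trap the level curves of the perturbed states.

The results hold at every $u\in H^1(\Omega)$ and are the following.

i) The Bouligand subdifferential equals $\{G_0+R^*\theta R:0\le\theta\le1\}$. The operators $G_0$ and $R$ are explicit, and $\theta$ is a function on the biactive set that is constant along its curves (Theorems 3.6 and 3.7).

ii) The map $S:L^2(\Omega)\to V$ is Newton differentiable at $u$, with Newton derivative $\partial_BS$ (Theorem 4.4).

iii) Gâteaux differentiability at $u$ implies strict Fréchet differentiability. This applies to every constant pressure gradient (Corollaries 3.9 and 4.5).

iv) Locally optimal controls for box-constrained problems lie in $H^1(\Omega)$ and are M-stationary. Without constraints they are strongly stationary (Section 5).

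Section 2 introduces the level curves and, as a preparation, computes the directional derivative. Section 3 treats the Bouligand subdifferential and Section 4 Newton differentiability. Sections 5 and 6 contain the stationarity conditions and a Newton method.

## 2. Level curves and the directional derivative

We write $\|v\|=\|\nabla v\|_2$ and extend elements of $V$ by zero. We set $\xi^\perp=(-\xi_2,\xi_1)$ and $[v,w]=(\nabla v)^\perp\cdot\nabla w$. The letter $D$ denotes a compact subset of $\Omega$. Since $\mathbb R^2\setminus\overline\Omega$ is connected, a curl-free field in $L^2(\mathbb R^2)^2$ that vanishes outside $\Omega$ is the gradient of an element of $V$.

The map $S:V^*\to V$ has Lipschitz constant one. We have $y=S(u)$ if and only if there is a *slack variable* $q$ with

$$
-\operatorname{div}(\nabla y+q)=u,\qquad q\cdot\nabla y=|\nabla y|,\qquad |q|\le1. \tag{2.1}
$$

Put $\rho=|\nabla y|$ and $\tau=q^\perp$, and write $\partial_q=q\cdot\nabla$ and $\partial_\tau=\tau\cdot\nabla$. The inactive and active sets are $\mathcal I=\{\rho>0\}$ and $\mathcal A=\{\rho=0\}$. Let $T=\rho^{-1}\tau\otimes\tau$ on $\mathcal I$ and $T=0$ on $\mathcal A$, and define

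$$
Q(v)=(I+T)\nabla v\cdot\nabla v,\qquad a(v,w)=\int_\Omega(I+T)\nabla v\cdot\nabla w,\qquad a(v)=\int_\Omega Q(v).
$$

This is the weighted form that also appears in [4]. The Cauchy–Schwarz inequality in the frame $(q,\tau)$ gives

$$
[v,w]^2\le\rho\,Q(v)\,Q(w)\quad\text{on }\mathcal I. \tag{2.2}
$$

An *approximating sequence* for $u\in H^1(\Omega)$ is a sequence $u_n\in H^1(\Omega)$ with $u_n\to u$ in $L^2(\Omega)$. It need not be bounded in $H^1(\Omega)$. Objects belonging to $u_n$ carry the index $n$.

We begin with a weighted version of the classical $H^2$ estimate (cf. [3]). Let $\ell(r)=1+\log(1/r)$.

**Lemma 2.1.** *Let $u\in H^1(\Omega)$ and $\|k\|_2\le1$, and let $y,\rho,q,Q$ belong to the control $u+k$. Then $y\in H^2_{\rm loc}(\Omega)$, and for every $D$ and $\varepsilon\in(0,1)$,*

$$
\int_D|\nabla^2y|^2+\int_{D\cap\{0<\rho\le\varepsilon\}}\frac{Q(\rho)}{\varepsilon\ell(\varepsilon)}+\int_{D\cap\{\varepsilon<\rho<1\}}\frac{Q(\rho)}{\rho\,\ell(\rho)^2}\le C+C_\varepsilon\|k\|_2^2. \tag{2.3}
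$$

*Both constants are independent of $k$, and $C$ is independent of $\varepsilon$. On $\{\rho>\varepsilon\}$, the field $q$ agrees with the $H^1_{\rm loc}$ field $\nabla y/\max(\rho,\varepsilon)$. In this sense, a.e. on $\mathcal I$,*

$$
\partial_qq=\frac{\partial_\tau\rho}{\rho}\,\tau,\qquad \partial_\tau q=-\frac{u+k+\partial_q\rho}{1+\rho}\,\tau. \tag{2.4}
$$

*Proof.* Replace $u,k$ by smooth approximations and $|p|$ in the energy by $r=(\delta^2+|p|^2)^{1/2}$. The minimizer $y_\delta$ is smooth in $\Omega$. With $p=\nabla y_\delta$, $B=(I-p\otimes p/r^2)/r$ and $A=I+B$, we have

$$
-\operatorname{div}(A\nabla p_i)=\partial_i(u+k).
$$

Let $\psi(r)$ equal $r/(\varepsilon\ell(\varepsilon))$ on $[0,\varepsilon]$, $1/\ell(r)$ on $[\varepsilon,1]$, and $r$ on $[1,\infty)$. Then

$$
r\le\psi\le1+r,\qquad \tfrac12\le\psi'\le C_\varepsilon,\qquad \psi^2/\psi'\le r+r^2.
$$

Test with $\zeta^2\psi(r)p_i/r$, where $\zeta$ is a cutoff equal to one on $D$, and sum over $i$. The left side becomes

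$$
\int A\nabla r\cdot\nabla(\zeta^2\psi)+\int\zeta^2\psi\sum_{i,j}B_{ij}\,A\nabla p_i\cdot\nabla p_j.
$$

The sum is at least $(|\nabla p|^2-|\nabla r|^2)/r\ge0$. Since $A\le(1+1/r)I$, Young's inequality bounds the whole expression from below by

$$
\int\zeta^2\Big(\tfrac14\psi'A\nabla r\cdot\nabla r+\tfrac18|\nabla p|^2\Big)-2\int(1+r)^2|\nabla\zeta|^2.
$$

On the right side, $u$ contributes at most $\int|\nabla u|(1+r)\le C$. After integration by parts, $k$ contributes at most $C+C_\varepsilon\int\zeta^2|k||\nabla p|$, and the factor $|\nabla p|$ is absorbed by Young's inequality.

As the regularization is removed, $y_\delta\to y$ in $V$ and $\nabla r\rightharpoonup\nabla\rho$ in $L^2_{\rm loc}$. Along a subsequence, $\psi'(r)A\to\psi'(\rho)(I+T)$ a.e. on $\mathcal I\setminus\{\rho=\varepsilon\}$. Egorov's theorem and weak lower semicontinuity give (2.3), since $\nabla\rho=0$ a.e. on $\{\rho=\varepsilon\}$.

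Both derivatives in (2.4) are multiples of $\tau$, because $|q|=1$. The first identity expresses the symmetry of $\nabla^2y=\nabla(\rho q)$. For the second, test (2.1) with $\varphi\chi(\rho)$, where $\varphi\in C_c^\infty(\Omega)$ and $\chi$ is a bounded Lipschitz function vanishing exactly on $[0,\varepsilon]$. It follows that the equation holds pointwise a.e. on $\{\rho>\varepsilon\}$, where it reads $(1+\rho)\,\tau\cdot\partial_\tau q+\partial_q\rho=-(u+k)$. ∎

A *loop* is an oriented rectifiable Jordan curve $\gamma$, parametrized by arclength. We denote its length by $|\gamma|$, its normal by $\nu=-(\gamma')^\perp$, and the negative of its winding number by $\iota_\gamma$. Thus $\nabla\iota_\gamma=\nu\,\mathcal H^1|_\gamma$, $|\iota_\gamma|\le1$ and $\|\iota_\gamma\|_2\le|\gamma|$. We use the same symbols for other closed curves.

Bonicatto and Gusev [2, Main Theorem] proved that every finite divergence-free vector measure in the plane is a superposition of the tangent measures of loops, with no cancellation in total variation. Apply this to $(\nabla v)^\perp$ with $v\in V$. We obtain a $\sigma$-finite measure $\mu_v$ on the *loops of $v$* such that

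$$
\int_\Omega\phi\,|\nabla v|=\int\Big(\int_\gamma\phi\Big)\,d\mu_v(\gamma)\quad\text{for Borel }\phi\ge0,\qquad \nu=\frac{\nabla v}{|\nabla v|}\ \text{ along a.e. loop}. \tag{2.5}
$$

In particular, almost every loop meets a given Lebesgue null set in zero length. We use three consequences.

**(L1)** If $0\le\omega\le1$ is a Borel function of the loop, then $\int\omega\,\iota_\gamma\,d\mu_v$ belongs to $V$ and has gradient $m\nabla v$. The *density* $m\in[0,1]$ is determined by $\int\phi\,m|\nabla v|=\int\omega\int_\gamma\phi\,d\mu_v$, and we set $m=0$ where $\nabla v=0$. For $\omega=1_{\mathcal G}$ we call this function the *part* $v_{\mathcal G}$. It satisfies

$$
\|v_{\mathcal G}\|_\infty\le\mu_v(\mathcal G),\qquad \|v_{\mathcal G}\|_2\le\int_{\mathcal G}|\gamma|\,d\mu_v.
$$

**(L2)** Following Fuglede [14], we represent $f\in H^1(\mathbb R^2)$ by the pointwise limit of smooth functions whose $H^1$ errors are summable. By (2.5), these functions converge in $W^{1,1}$ along almost every loop. Hence $f$ is absolutely continuous there, with derivative $\nabla f\cdot\gamma'$, and

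$$
\int_{\{\gamma\subset D\}}\operatorname{osc}_\gamma f\,d\mu_v\le\int_D|[v,f]|.
$$

In particular, $v$ has a constant value $v(\gamma)$ on almost every loop. Each single value is taken by a $\mu_v$-null set of loops, since $\nabla v=0$ a.e. on level sets. With $d=\operatorname{dist}(\cdot,\partial\Omega)$, Hardy's inequality gives

$$
\int|v(\gamma)|\Big(\int_\gamma\frac1d\Big)\,d\mu_v\le C\|v\|^2. \tag{2.6}
$$

Thus almost every loop lies in $\Omega$, and (L2) also applies to $f\in H^1_{\rm loc}(\Omega)$.

**(L3)** Let $\xi\in L^2(\Omega)^2$ with $\operatorname{div}\xi\in L^2_{\rm loc}$. The same approximation argument gives $\int_\Gamma\xi\cdot\nu=-\int\iota_\Gamma\operatorname{div}\xi$ for every closed curve $\Gamma$ made of finitely many arcs of nonexceptional loops. These may be loops of different functions.

**Lemma 2.2.** *Let $u_n$ approximate $u$, and let $v_n\in V$ satisfy $\sup_n a_n(v_n)<\infty$. For every $\delta>0$ there is $D$ with the following property. For every $\varepsilon\in(0,1)$ there is $\varepsilon'\in(0,\varepsilon)$ such that, for large $n$, the loops of $v_n$ can be divided into three classes:*

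1. *loops in $D$ on which $\rho_n\ge\varepsilon'$;*
2. *loops in $D$ on which $\rho_n\le\varepsilon$;*
3. *a class whose part has $L^2$ norm at most $\delta$.*

*Proof.* Put into the third class the loops with $|v_n(\gamma)|\le s$. Their part is the truncation of $v_n$ at height $s$. Add the remaining loops contained in $\{d<s\}$, whose total length is at most $C|\{d<s\}|^{1/2}$. Add also the remaining loops with $\int_\gamma d^{-1}>N$, whose measure is at most $C/(sN)$ by (2.6). For small $s$ and then large $N$, these loops contribute at most $\delta/2$. All others lie in $D=\{d\ge s\exp(-N)\}$.

Let $\Theta_n=\log\ell(\min(\varepsilon,\max(\varepsilon',\rho_n)))$. By (2.2), and by (2.3) with $\varepsilon'$ and $k=u_n-u$,

$$
\limsup_n\int_D|[v_n,\Theta_n]|\le C,
$$

where $C$ is independent of $\varepsilon$ and $\varepsilon'$. By (L2), the loops in $D$ on which $\rho_n$ takes values both below $\varepsilon'$ and above $\varepsilon$ have measure at most

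$$
\frac{C+1}{\log\ell(\varepsilon')-\log\ell(\varepsilon)}
$$

for large $n$. For small $\varepsilon'$ they contribute at most $\delta/2$, and we add them to the third class. ∎

Define the space

$$
W=\{v\in V:\ a(v)<\infty,\ \nabla v=0\text{ a.e. on }\mathcal A\},
$$

which is a Hilbert space with scalar product $a$. Let $W^c$ consist of those $v\in V$ whose gradient vanishes outside $D\cap\{\rho\ge\varepsilon\}$ for some $D$ and some $\varepsilon>0$.

**Corollary 2.3.** *Let $u\in H^1(\Omega)$, $v\in V$ and $a(v)<\infty$. Then $1_{\mathcal I}\nabla v$ is the gradient of an element of $W$. Moreover, $W^c$ is dense in $(W,a)$.*

*Proof.* Apply Lemma 2.2 to constant sequences with $\delta=\varepsilon\to0$, and let $m_1,m_2,m_3$ be the three densities. Since $m_3\nabla v\rightharpoonup0$, we have $\int m_3|\nabla v|^2\to0$. Also $m_1=0$ on $\mathcal A$ and $m_2=0$ on $\{\rho>\varepsilon\}$. Hence $m_1\to1_{\mathcal I}$ in measure on $\{\nabla v\ne0\}$, and $\int(m_1-1_{\mathcal I})^2Q(v)\to0$. The parts with density $m_1$ belong to $W^c$, which proves both claims. ∎

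We turn to the active set. The closed convex cone

$$
\mathcal K=\{v\in V:\ \nabla v=0\text{ on }\mathcal I,\ \ q\cdot\nabla v=|\nabla v|\text{ on }\mathcal A\}
$$

does not depend on the slack variable, because $\operatorname{div}q$ does not. Let $e=\sum_j2^{-j}e_j$, with $(e_j)$ dense in the unit ball of $\mathcal K$. We call

$$
\mathcal B=\{\nabla e\ne0\}
$$

the *biactive set*. Up to null sets, it is the smallest set carrying the gradients of all elements of $\mathcal K$. Every slack variable equals $\nabla e/|\nabla e|$ on $\mathcal B$. Let

$$
X=\{v\in V:\ \nabla v=0\text{ outside }\mathcal B,\ \ \nabla v\in\operatorname{span}(q)\text{ on }\mathcal B\}.
$$

For $v\in W+X$, define $\hat v$ on $\mathcal B$ by $\nabla v=\hat v\,\nabla e$. Let $\mathcal F$ be the $\sigma$-algebra on $\mathcal B$ generated by the functions in $X$ and the null sets. Put $d\pi=|\nabla e|^2dx$ and $L^2(\pi)=L^2(\mathcal B,\mathcal F,\pi)$.

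Since $[e,w]=0$ for $w\in X$, every $\mathcal F$-measurable function is constant along almost every loop of $e$. The measure $\pi$ has no atoms on $\mathcal F$, since $\pi\{e=c\}=0$ for all $c$. The next lemma is in the spirit of the level-set reduction of planar continuity equations in [1].

**Lemma 2.4.** *The map $w\mapsto\hat w$ is an isometry of $X$ onto $L^2(\pi)$. It maps $\mathcal K$ onto the nonnegative functions.*

*Proof.* Let $\mathcal M$ be the set of functions $m=\Phi(w_1,\dots,w_k)$, where $w_i\in X$ and $\Phi\in C^1(\mathbb R^k;[0,1])$ is Lipschitz. For $m\in\mathcal M$ and $v\in W+X$,

$$
\operatorname{curl}(m\nabla v)=[m,v]=0,\qquad\text{so}\qquad m\nabla v=\nabla v^m\ \text{ for some }v^m\in V. \tag{2.7}
$$

Taking $v=e$ shows that the image of $X$ contains $\mathcal M$. The image is closed, so it contains $L^2(\pi)$.

It remains to prove that $\hat w$ is $\mathcal F$-measurable for $w\in X$. The map $F=(e,w)$ is constant on almost every loop of $e$. Choose a countable dense family of horizontal lines on which the representative from (L2) is absolutely continuous. Every loop meets one of these lines. Thus $F$ maps almost every point of $\mathcal B$ into a countable union of rectifiable curves.

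This union is covered by an $\mathcal H^1$-null set $N$ and by sets $\{H_i=0\}$, where $H_i\in C^1(\mathbb R^2)$ is Lipschitz and $\nabla H_i\ne0$. The first projection of $N$ is null, so $\nabla e=0$ a.e. on $F^{-1}(N)$. On $\mathcal B\cap\{H_i(F)=0\}$, the chain rule gives

$$
\partial_1H_i(F)+\hat w\,\partial_2H_i(F)=0\quad\text{a.e.}
$$

Hence $\hat w$ is a Borel function of $F$. ∎

Define $R:V^*\to L^2(\pi)$ and $G_0=G_0(u):V^*\to W$ by

$$
\int Rh\;\hat w\,d\pi=\langle h,w\rangle\quad\forall w\in X,\qquad a(G_0h,w)=\langle h,w\rangle\quad\forall w\in W.
$$

Then $R$ is onto and $R^*\hat w=w$ for $w\in X$. A *weight* is an $\mathcal F$-measurable function $\theta:\mathcal B\to[0,1]$. For a weight we set

$$
G_\theta=G_0+R^*\theta R.
$$

Equivalently, $\eta=G_\theta h$ is the unique element of $V_\theta=\{v\in W+X:\int_{\mathcal B}|\nabla v|^2/\theta<\infty\}$, with $0/0=0$, that satisfies

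$$
\int_{\mathcal I}\Big(\nabla\eta\cdot\nabla v+\frac{\partial_\tau\eta\,\partial_\tau v}{|\nabla y|}\Big)+\int_{\mathcal B}\frac{\nabla\eta\cdot\nabla v}{\theta}=\langle h,v\rangle\quad\forall v\in V_\theta. \tag{2.8}
$$

With Corollary 2.3 available, the primal-dual quotient argument of [12, 13] can be carried out.

**Proposition 2.5.** *At every $u\in H^1(\Omega)$, the map $S:V^*\to V$ is Hadamard directionally differentiable, and $\eta=S'(u;h)$ satisfies*

$$
\eta=G_0h+R^*(Rh)^+,\qquad a(\eta)=\langle h,\eta\rangle. \tag{2.9}
$$

*Proof.* Let $y_t,q_t$ belong to $u+th$. Put $\eta_t=(y_t-y)/t$ and $\lambda_t=(q_t-q)/t$. Then $-\operatorname{div}(\nabla\eta_t+\lambda_t)=h$, and

$$
\|\eta_t\|^2+\int\lambda_t\cdot\nabla\eta_t=\langle h,\eta_t\rangle,\qquad
\lambda_t\cdot\nabla\eta_t=\frac{(\rho+\rho_t)(1-q\cdot q_t)}{t^2}\ge\frac\rho2|\lambda_t|^2. \tag{2.10}
$$

Let $\eta_t\rightharpoonup\eta$ along a subsequence. On $\mathcal A$ we have $\lambda_t\cdot\nabla\eta_t=(|\nabla\eta_t|-q\cdot\nabla\eta_t)/t$, so $|\nabla\eta|=q\cdot\nabla\eta$ there. By Egorov's theorem, $\mathcal I$ is exhausted by sets on which $\lambda_t=T_t\nabla\eta_t$, with $T_t\to T$ uniformly and $T$ bounded. Therefore

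$$
\liminf\int\lambda_t\cdot\nabla\eta_t\ge\int T\nabla\eta\cdot\nabla\eta,\qquad a(\eta)\le\langle h,\eta\rangle.
$$

Corollary 2.3 gives $\eta=w+x$ with $w\in W$ and $x\in\mathcal K$.

By (2.10), $\lambda_t\rightharpoonup T\nabla\eta$ in $L^2(\{\rho\ge\varepsilon\})$. Testing with $W^c$ and using density gives $w=G_0h$. Consequently $\|x\|^2\le\langle h,x\rangle$. For $c\in\mathcal K$ we have $\lambda_t\cdot\nabla c\le0$, which gives $\hat x\ge Rh$. Together with $\hat x\ge0$, these inequalities force $\hat x=(Rh)^+$.

This identifies $\eta$ and proves (2.9). Now (2.10) gives $\limsup\|\eta_t\|\le\|\eta\|$, so the convergence is strong. The Hadamard property follows from Lipschitz continuity. ∎

## 3. Bouligand subdifferential

In this section and the next, $u\in H^1(\Omega)$ is fixed. We first study limits of the operators $G_0(u_n)$ along an approximating sequence $u_n$.

**Lemma 3.1.**

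(a) *If $v_n\rightharpoonup v$ in $V$, $0\le m_n\le m\le1$ and $m_n\nabla v_n\rightharpoonup m\nabla v$, then $\int mQ(v)\le\liminf\int m_nQ_n(v_n)$. If $v_n\rightharpoonup v$ and $a_n(v_n)\to a(v)<\infty$, then $v_n\to v$.*

(b) *For $w\in W^c$ there are $w_n\in W_n$ with $w_n\to w$ in $V$ and $T_n\nabla w_n\to T\nabla w$ in $L^2$.*

(c) *We have $q_n\to q$ in measure on $\mathcal B$.*

*Proof.* (a) Along a subsequence, exhaust $\mathcal I$ by sets on which $T_n\to T$ uniformly and $T$ is bounded. On these sets use

$$
m_nT\nabla v_n\cdot\nabla v_n\ge2m_nT\nabla v_n\cdot\nabla v-mT\nabla v\cdot\nabla v.
$$

Use the same inequality on $\Omega$ with $I$ in place of $T$. Thus each of the two summands of $Q$ is lower semicontinuous, which proves both claims.

(b) Let $\nabla w$ vanish outside $D\cap\{\rho\ge3\varepsilon\}$, and put $\chi_n=(2\varepsilon-\rho_n)^+$. The measure of $\{\chi_n>0\}\cap\{\rho\ge3\varepsilon\}$ tends to zero. By (2.3), it follows that $\int(\chi_n+|\nabla\chi_n|)|\nabla w|\to0$. Hence every subsequence has a further subsequence with $\max_\gamma\chi_n\to0$ for almost every loop of $w$. Let $w_n$ be the part formed by the loops on which $\rho_n\ge\varepsilon$. Its density tends to one in measure on $\{\nabla w\ne0\}$, and dominated convergence applies.

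(c) Since $\operatorname{div}q_n\to\operatorname{div}q$ in $V^*$,

$$
\tfrac12\int|q_n-q|^2|\nabla e|\le\int(q-q_n)\cdot\nabla e\to0.\qquad∎
$$

The next lemma says that a path following a vector field back and forth advances only by its net time. Its hypothesis on $b$ is the maximal-function form of the Lipschitz condition, as used for ordinary differential equations in [10].

**Lemma 3.2.** *Let $Y:[0,L]\to\mathbb R^k$ be absolutely continuous. Let $\lambda$ be measurable with $|\lambda|\le1$, and let $b$ and $K\ge0$ be integrable, with $|b_1|\le1$. Suppose that, for $s,s'$ outside a null set,*

$$
|b(s)-b(s')|\le(K(s)+K(s'))\,|Y(s)-Y(s')|.
$$

*Then, with $E=\int_0^L|Y'-\lambda b|$,*

$$
|Y_1(L)-Y_1(0)|\le\Big|\int_0^L\lambda\Big|+E\exp\Big(\int_0^LK\Big).
$$

*Proof.* By approximation we may take $\lambda$ to be a step function without zeros. The substitution $d\tilde s=|\lambda|\,ds$ does not increase $\int K$ and preserves the other terms. We may therefore assume $\lambda=\pm1$.

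We allow finitely many jumps of $Y$, also at the endpoints, and add their sizes to $E$. We argue by induction on the number of maximal intervals on which $\lambda$ is constant. With at most one interval the claim is clear.

Otherwise let $s_0$ be a sign change, and let $r$ be the smaller length of the two adjacent intervals. Let $E_0$ and $K_0$ be the contributions of $(s_0-r,s_0+r)$ to $E$ and $\int K$. Since $\lambda(s_0+t)=-\lambda(s_0-t)$, the function $Z(t)=Y(s_0+t)-Y(s_0-t)$ satisfies

$$
|Z(t)|\le E_0+\int_0^t\big(K(s_0+t')+K(s_0-t')\big)|Z(t')|\,dt',\qquad 0<t<r.
$$

Gronwall's inequality gives $|Z(r-)|\le E_0\exp K_0$.

Delete this interval and join the remaining pieces by a jump. The endpoints and $\int\lambda$ are unchanged. The new error is at most $E\exp K_0$, while $\int K$ decreases by $K_0$. The number of intervals has decreased, so the induction hypothesis applies. ∎

**Proposition 3.3.** *If $v_n\in W_n$, $\sup_n a_n(v_n)<\infty$ and $v_n\rightharpoonup v$ in $V$, then $v\in W+X$.*

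*Proof.* Lemma 3.1(a) gives $a(v)<\infty$. By Corollary 2.3 we may assume $v_n\in W_n^c$. Then $q_n$ is absolutely continuous along almost every loop of $v_n$.

Since $u\in H^1(\Omega)$, there is a nonnegative $g\in L^2(\Omega)$ such that $|u(x)-u(x')|\le(g(x)+g(x'))|x-x'|$ outside a null set [15]. Fix $\delta$, take $D$ from Lemma 2.2, and choose $N$ so that the loops with $\int_\gamma(2+|u|+g)>N$ have $\mu_{v_n}$-measure at most $\delta$ for all $n$. This is possible by (2.5). For a given $\varepsilon$, form the classes of Lemma 2.2, and move such loops from the second class to the third.

Let $\xi$ be a Lipschitz field with $|\xi|\le1$. Along a loop of the second class, set

$$
Y(s)=\Big(\int_0^s\xi\cdot\nu,\ \gamma,\ q_n\Big),\qquad b=(\xi\cdot q_n,\ \tau_n,\ -u\tau_n),\qquad \lambda=q_n\cdot\nu,\qquad \beta=\tau_n\cdot\nu.
$$

Lemma 3.2 applies with $K=2+|u|+g+\operatorname{Lip}\xi$. It gives

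$$
\Big|\int_\gamma\xi\cdot\nu\Big|\le\Big|\int_\gamma q_n\cdot\nu\Big|+E_\gamma\exp\big((1+\operatorname{Lip}\xi)N\big). \tag{3.1}
$$

To estimate $E_\gamma$, use $\gamma'=\lambda\tau_n-\beta q_n$ and (2.4). They yield

$$
|Y'-\lambda b|\le2|\beta|+|u_n-u|+\rho_n|u_n|+|\lambda\,\partial_{q_n}\rho_n|+\frac{|\beta\,\partial_{\tau_n}\rho_n|}{\rho_n}.
$$

After multiplication by $|\nabla v_n|$, the right side is at most

$$
\big(2\sqrt{\rho_n}+|u_n-u|+\rho_n|u_n|+Q_n(\rho_n)^{1/2}\big)\,Q_n(v_n)^{1/2}.
$$

Integrate over $D\cap\{0<\rho_n\le\varepsilon\}$ and apply (2.3). This gives

$$
\limsup_n\int_{\text{second class}}E_\gamma\,d\mu_{v_n}\le C_D\sqrt{\varepsilon\ell(\varepsilon)}.
$$

Split the second class according to the sign of $\int_\gamma q_n\cdot\nu$, and denote the two parts by $v_n^+$ and $-v_n^-$. Then $v_n=v_n^1+v_n^+-v_n^-+v_n^3$, where all four functions are bounded in $V$ and independent of $\xi$. Pass to weak limits as $n\to\infty$. Since $\rho_n\to\rho$ in measure, we obtain

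$$
\nabla v^1=0\text{ on }\mathcal A,\qquad \nabla v^\pm=0\text{ on }\{\rho>\varepsilon\},\qquad \|v^3\|_2\le C\delta.
$$

From (3.1) and the strong convergence of $\operatorname{div}q_n$ in $V^*$,

$$
\int\xi\cdot\nabla v^\pm\le\int q\cdot\nabla v^\pm+C_{\delta,\xi}\sqrt{\varepsilon\ell(\varepsilon)}.
$$

Pass to weak limits as $\varepsilon\to0$, and then take the supremum over $\xi$. The new limits satisfy $\nabla v^\pm=0$ on $\mathcal I$ and $\int|\nabla v^\pm|\le\int q\cdot\nabla v^\pm$. Thus $v^\pm\in\mathcal K$, and $1_{\mathcal A}\nabla(v-v^3)$ is the gradient of an element of $X$. Finally, $v^3\rightharpoonup0$ as $\delta\to0$, and $X$ is weakly closed. ∎

**Proposition 3.4.** *If $G_0(u_n)h\rightharpoonup v$, then $v=G_\theta h$ for some weight $\theta$.*

*Proof.* Put $v_n=G_0(u_n)h$. By Proposition 3.3, $v=w+x$ with $w\in W$ and $x\in X$. Lemma 3.1(b) and the density of $W^c$ give $w=G_0h$.

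Let $m\in\mathcal M$, as in (2.7). Its gradient is parallel to $q$ and vanishes outside $\mathcal B\subset\mathcal A$. Hence, by Lemma 3.1(c),

$$
\delta_n:=\int|[v_n,m]|\le\int_{\mathcal B}|\nabla m|\big(\min(1,\sqrt{\rho_n})+|q_n-q|\big)Q_n(v_n)^{1/2}\to0.
$$

Choose $L_n\to\infty$ with $L_n\delta_n\to0$. Let $\tilde v_n$ be the part of $v_n$ formed by the loops of length at most $L_n$. Then $\|v_n-\tilde v_n\|_\infty\le C/L_n$, so $\tilde v_n\rightharpoonup v$.

Apply (L1) with $\omega(\gamma)=\min_\gamma m$ on these loops and $\omega=0$ on the others. We obtain $z_n\in W_n$ with $\nabla z_n=m_n\nabla v_n$ and $0\le m_n\le m$. By (L2),

$$
\|\nabla z_n-m\nabla\tilde v_n\|_1\le L_n\delta_n.
$$

Therefore $z_n\rightharpoonup v^m$. Testing the equation for $v_n$ with $z_n$ and using Lemma 3.1(a) gives

$$
\langle h,v^m\rangle=\lim\int m_nQ_n(v_n)\ge\int mQ(v).
$$

Subtract the identity $\langle h,w^m\rangle=\int mQ(w)$. We obtain $\int m\,\hat x\,(Rh-\hat x)\,d\pi\ge0$ for all $m\in\mathcal M$. These functions are dense in measure among the weights. Hence $\hat x(Rh-\hat x)\ge0$ a.e., which means that $\hat x=\theta Rh$ for a weight $\theta$. ∎

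We now pass to controls that are only in $L^2$. A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure [19]. By Fubini's theorem, for each direction $h$ there is a dense set of $\tilde u$ with $\tilde u+sh\in D_S$ for a.e. $s$. The unit ball of $\mathcal L(V^*,V)$ is compact and metrizable in the weak operator topology. It follows that $\partial_BS$ has nonempty compact values.

**Lemma 3.5.** *Let $u'\in L^2(\Omega)$, $G\in\partial_BS(u')$, $h\in V^*$ and $r>0$. Then*

$$
Gh\in\overline{\operatorname{co}}\,\{G_0(\tilde u)h:\ \tilde u\in H^1(\Omega),\ \|\tilde u-u'\|_2<r\}.
$$

*Proof.* All operators involved have norm at most one, so we may assume $h\in H^1(\Omega)$. For $\tilde u\in H^1(\Omega)$, the Lipschitz curve $s\mapsto S(\tilde u+sh)$ is differentiable a.e. At such points (2.9) forces $Rh=0$, where $R$ belongs to $\tilde u+sh$. Thus

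$$
S(\tilde u+th)-S(\tilde u)=\int_0^tG_0(\tilde u+sh)h\,ds. \tag{3.2}
$$

The closed convex hull therefore contains the difference quotients along segments in the ball. By continuity this remains true for $\tilde u\in L^2(\Omega)$. Hence it contains $S'(\tilde u)h$ for all Gâteaux points in the ball, and their weak limits. ∎

**Theorem 3.6.** *Let $u\in H^1(\Omega)$. For every $G\in\partial_BS(u)$ there is a unique weight $\theta$ such that, for all $h\in V^*$, the function $Gh$ is the solution of (2.8).*

*Proof.* Fix $h,\varphi\in V^*$. Lemma 3.5 gives an approximating sequence with $\langle\varphi,G_0(u_n)h\rangle\ge\langle\varphi,Gh\rangle-1/n$. By Proposition 3.4,

$$
\langle\varphi,Gh\rangle\le\max_\theta\langle\varphi,G_\theta h\rangle.
$$

The set of all $G_\theta h$ is convex and weakly compact. Hence $Gh=G_\theta h$ for a weight that may depend on $h$.

It follows that $G=G_0+R^*MR$, where $M$ is linear on $L^2(\pi)$ and $Mf$ lies pointwise between $0$ and $f$. In particular $M1_B$ vanishes outside $B$ for every $B\in\mathcal F$. Applying this also to the complement gives $M1_B=1_B\,M1$. Thus $M$ is multiplication by the weight $\theta=M1$. Uniqueness follows because $R$ is onto. ∎

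Conversely, every weight occurs.

**Theorem 3.7.** *Let $u\in H^1(\Omega)$. Then $G_\theta\in\partial_BS(u)$ for every weight $\theta$. Consequently,*

$$
\partial_BS(u)=\{G_0+R^*\theta R:\ \theta\text{ is }\mathcal F\text{-measurable},\ 0\le\theta\le1\}.
$$

*Proof.* Let $h\in L^2(\Omega)$ and $\varphi=-\Delta e$, so that $R\varphi=1$. For $t>0$, choose $\tilde u$ within distance $t^2$ of $u$ such that $\tilde u+sh\in D_S$ for a.e. $s$. For some such $s\in(0,t)$,

$$
\langle\varphi,S'(\tilde u+sh)h\rangle\ge t^{-1}\langle\varphi,S(\tilde u+th)-S(\tilde u)\rangle.
$$

Let $t\to0$. Theorem 3.6 and (2.9) give $G_\theta\in\partial_BS(u)$ with $\int\theta Rh\,d\pi\ge\int(Rh)^+d\pi$. Thus $\theta=1$ on $\{Rh>0\}$ and $\theta=0$ on $\{Rh<0\}$.

Given $\mathcal B_1\in\mathcal F$, choose $h_k\in L^2(\Omega)$ with $Rh_k\to2\cdot1_{\mathcal B_1}-1$. The resulting weights converge in measure to $1_{\mathcal B_1}$. The set of attained weights is weak-$*$ closed, so it contains every indicator function. Since $\pi$ has no atoms, indicator functions are weak-$*$ dense among all weights. ∎

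**Corollary 3.8.** *The set $\partial_BS(u)$ is convex, so it coincides with the generalized Jacobian $\overline{\operatorname{co}}\,\partial_BS(u)$. Its extreme points correspond to the $\mathcal F$-measurable partitions $\mathcal B=\mathcal B_0\cup\mathcal B_1$. They are the solution operators of $a(\eta,v)=\langle h,v\rangle$ on the spaces*

$$
\{v\in V:\ a(v)<\infty,\ \ \nabla v=0\text{ on }(\mathcal A\setminus\mathcal B)\cup\mathcal B_0,\ \ \nabla v\in\operatorname{span}(q)\text{ on }\mathcal B_1\}.
$$

*Proof.* The map $\theta\mapsto G_\theta$ is affine and injective, and the extreme weights are the indicator functions. Corollary 2.3 identifies the space $V_\theta$. ∎

These are the continuous counterparts of the linear systems in [12]. Fractional weights arise from fine mixtures of partitions, as in the semilinear problem of [5].

**Corollary 3.9.** *The map $S$ is Gâteaux differentiable at $u\in H^1(\Omega)$ if and only if $|\mathcal B|=0$. In that case,*

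$$
\|S(u')-S(u'')-G_0(u)(u'-u'')\|=o(\|u'-u''\|_2)\quad\text{as }u',u''\to u\text{ in }L^2(\Omega).
$$

*Proof.* The equivalence follows from (2.9). If $|\mathcal B|=0$, Proposition 3.4 gives $G_0(u_n)h\rightharpoonup G_0h$ for every approximating sequence. The energies $\langle h,G_0(u_n)h\rangle$ converge, so the convergence is strong by Lemma 3.1(a). Since $L^2(\Omega)$ embeds compactly in $V^*$, the operators converge in the norm of $\mathcal L(L^2(\Omega),V)$. Now use (3.2) and density. ∎

**Example 3.10.** Let $\Omega$ be the unit disc. Choose $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and $\{\phi=1\}=[r_1,r_2]$, and put $q=-\phi(|x|)x/|x|$. For the smooth control $u=-\operatorname{div}q$ we have $y=0$. The set $\mathcal B$ is the annulus $r_1\le|x|\le r_2$, and $\mathcal F$ consists of its radial subsets. The function $\eta=G_\theta h$ is radial, with

$$
-\partial_r\eta=1_{[r_1,r_2]}(r)\,\frac{\theta(r)}{2\pi r}\int_{|x|<r}h.
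$$

Theorem 3.6 shows that nonradial perturbations produce no further limits.

## 4. Newton differentiability

We now show that the direction from which $u$ is approached determines the action of the limiting derivative on that direction. For a loop $\Gamma$, define

$$
\mathcal P(\Gamma)=|\Gamma|-\int u\,\iota_\Gamma.
$$

If $\gamma$ is a $C^2$ loop, a *neighbor* of $\gamma$ is a loop $s\mapsto\gamma(s)+z(s)\nu(s)$ whose height $z$ has no zeros.

**Lemma 4.1.** *Almost every loop $\gamma$ of $e$ is of class $C^2$ and satisfies $\gamma''=u\nu$ and $\mathcal P(\gamma)=0$. Given any set of full $\mu_e$-measure, almost every loop has neighbors in this set on both sides, with arbitrarily small $\|z\|_{C^1}$.*

*Proof.* Put $g=-\operatorname{div}q=u+\Delta y\in L^2_{\rm loc}$. Then $g=u$ a.e. on $\mathcal A$. Along almost every loop of $e$ we have $q=\nu$ and $\nabla y=0$. Thus (L3) gives $\mathcal P(\gamma)=0$ and $|\gamma|=\int g\,\iota_\gamma$. Mollifying $q$ shows that $|\Gamma|\ge\int g\,\iota_\Gamma$ for every closed rectifiable curve in $\Omega$.

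Take $\Gamma_t=\gamma+t\phi\,\mathbf e_i$, with $\phi$ smooth and periodic and $\mathbf e_i$ a coordinate vector. Then

$$
\int g\,(\iota_{\Gamma_t}-\iota_\gamma)=-\int_0^{|\gamma|}\nu_i(s)\int_0^{t\phi(s)}g(\gamma(s)+z\mathbf e_i)\,dz\,ds.
$$

For smooth $g$ this is Green's formula. It is therefore an identity of measures and applies whenever the right side converges absolutely.

By (2.5), the local one-dimensional maximal function of $g$ in direction $\mathbf e_i$ is integrable along almost every loop. Also, almost every point of such a loop is a Lebesgue point in that direction. We may therefore differentiate $|\Gamma_t|-\int g\,\iota_{\Gamma_t}$ at its minimum $t=0$. This gives $\gamma''=g\nu=u\nu$. Since $u$ is continuous along $\gamma$ by (L2), the loop is $C^2$.

Fix $\delta>0$. Consider the $C^2$ loops in the given set that lack, on one side, a neighbor in the set with $\|z\|_{C^1}<\delta$. If $e$ took uncountably many values on them, uncountably many of them would be pairwise disjoint. By separability of $C^2$, three of these would be arbitrarily close to one fixed $C^2$ loop. The middle one would then have the required neighbors on both sides. Hence $e$ takes only countably many values on these loops, and they form a null set by (L2). ∎

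The next lemma adapts Jacobi's classical sufficiency argument to a Sobolev coefficient.

**Lemma 4.2.** *For almost every loop $\gamma$ of $e$ and every $L>0$, there are $c,r_0>0$ with the following property. If a loop $\Gamma$ meets $\gamma$, has length at most $L$, and satisfies $r:=\max_\Gamma\operatorname{dist}(\cdot,\gamma)\le r_0$, then $\mathcal P(\Gamma)\ge cr^2$.*

*Proof.* Use coordinates $x=\gamma(s)+z\nu(s)$, and put $\kappa(s)=-u(\gamma(s))$. Then $\nu'=\kappa\gamma'$, and the area element is $(1+\kappa z)\,dz\,ds$.

*Step 1: expansion of $u$.* For almost every loop, the maximal function of $\nabla u$ is integrable along $\gamma$, and almost every point of $\gamma$ is a Lebesgue point of $\nabla u$. Dominated convergence gives

$$
\int_0^{|\gamma|}\frac1{r^2}\int_{B_r(\gamma(s))}|\nabla u-\nabla u(\gamma(s))|\,dx\,ds\to0.
$$

Combined with the $L^1$ continuity of translations of $\nabla u\circ\gamma$, this yields

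$$
\int_0^{|\gamma|}\int_{-r}^r|\nabla u(s,z)-\nabla u(s,0)|\,dz\,ds=o(r).
$$

The representative from (L2) is absolutely continuous on almost every normal segment. With $A=(\nu\cdot\nabla u-u^2)|_\gamma\in L^1$, we obtain

$$
P:=u(1+\kappa z)+\kappa=A(s)z+\omega(s,z),\qquad \int\sup_{|z|\le r}|\omega(s,z)|\,ds=o(r). \tag{4.1}
$$

*Step 2: a positive Jacobi field.* Write the unit tangent of a nearby curve as $\cos\vartheta\,\gamma'+\sin\vartheta\,\nu$. With respect to its arclength $t$, we have $(1+\kappa z)\dot s=\cos\vartheta$ and $\dot z=\sin\vartheta$.

Take neighbors from Lemma 4.1 that satisfy the curvature equation and have heights $z_k>0$ tending to zero in $C^1$. Put $r_k=\max z_k$ and $p_k=\sin\vartheta_k$. As functions of $s$, they satisfy

$$
p_k'=P(\cdot,z_k)-\kappa(1-\cos\vartheta_k),\qquad z_k'=(1+\kappa z_k)\tan\vartheta_k.
$$

Since $p_k$ has a zero, (4.1) gives $\|p_k\|_\infty\le Cr_k+C\|p_k\|_\infty^2$. Hence $\|p_k\|_\infty=O(r_k)$. By the Arzelà–Ascoli theorem, a subsequence of $(z_k,p_k)/r_k$ converges uniformly to $(J,J')$, where $J$ is periodic and

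$$
J''=AJ,\qquad J\ge0,\qquad\max J=1.
$$

A zero of $J$ would be a double zero, so $J>0$. The function $\beta=J'/J$ is absolutely continuous and satisfies $\beta'+\beta^2=A$.

*Step 3: the estimate.* If $r=0$, then $\Gamma$ is $\gamma$ up to orientation, and the claim is clear. Let $r>0$, and let $k\in\{0,\pm1\}$ be the degree of $\Gamma$ in the tube. The function $j=\iota_\Gamma-k\iota_\gamma$ is supported in $\{|z|\le r\}$, and $|j|\le2$.

For forms vanishing at $z=0$, Green's formula reads

$$
\int_\Gamma F_1\,ds+F_2\,dz=\iint j\,(\partial_sF_2-\partial_zF_1)\,dz\,ds.
$$

We apply it to $\kappa z\,ds$ and to $\frac12\beta^2z^2\,ds-\beta z\,dz$; this is justified by smoothing $\kappa$ and $\beta$. Using $\mathcal P(\gamma)=0$ and (4.1), we find

$$
\begin{aligned}
\mathcal P(\Gamma)&=\int_\Gamma(1-\cos\vartheta)\,dt-\iint jP\,dz\,ds\\
&=\int_\Gamma(1-\cos\vartheta)\,dt+\int_\Gamma\Big(\tfrac12\beta^2z^2\,ds-\beta z\,dz\Big)+o(r^2)\\
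&=\int_\Gamma\big(1-\cos(\vartheta-\beta z)\big)\,dt+o(r^2).
\end{aligned}
$$

The remainders are uniform for $|\Gamma|\le L$. Moreover,

$$
\frac d{dt}\frac zJ=\frac{\sin(\vartheta-\beta z)}J+O(r^2).
$$

Since $|z|$ takes both values $0$ and $r$ on $\Gamma$, we have $\int_\Gamma|\sin(\vartheta-\beta z)|\,dt\ge c'r$ for small $r$. The inequality $\sin^2\le2(1-\cos)$ and the Cauchy–Schwarz inequality finish the proof. ∎

Let $u_n$ approximate $u$, and put $\sigma_n=\nabla y_n+q_n$. We discard a null set of loops of each $y_n$. On every remaining loop $\Gamma$, property (L3) applies to $\sigma_n$, and $\rho_n>0$ and $\sigma_n\cdot\nu=1+\rho_n$ hold a.e. In particular,

$$
|\Gamma|+\int_\Gamma\rho_n=\int u_n\,\iota_\Gamma. \tag{4.2}
$$

**Lemma 4.3.** *After passing to a subsequence, the following holds for almost every loop $\gamma$ of $e$ and every $\delta>0$. For large $n$, each loop $\Gamma$ of $y_n$ that meets $\gamma$ satisfies*

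$$
\mathcal P(\Gamma)\ge0,\qquad \|\iota_\Gamma-\iota_\gamma\|_2\le\delta.
$$

*Proof.* Lemma 3.1(c) gives $\int|\sigma_n-q||\nabla e|\to0$. Along a subsequence, $\int_\gamma|1-\sigma_n\cdot\nu|\to0$ for almost every loop of $e$. By (4.2) and Lemma 4.1, the loops of all $y_n$ and of $e$ have length at most some $L_0$.

Fix a typical $\gamma$. Choose neighbors $\gamma_\pm$ on its two sides for which the same convergence and (L3) hold. Take them close enough for Lemma 4.2 with $L=3L_0$.

Suppose a loop $\Gamma$ of $y_n$ meets both $\gamma$ and $\gamma_+$. It then contains an arc from $\gamma$ to $\gamma_+$ and an arc back, with disjoint interiors in the open annulus between them. Join their endpoints by forward arcs of $\gamma_+$ and $\gamma$, possibly reduced to points. This gives a loop $\tilde\Gamma$. Since $\sigma_n\cdot\nu\ge1$ on $\Gamma$, property (L3) yields

$$
\mathcal P(\tilde\Gamma)\le\int_{\gamma\cup\gamma_+}|1-\sigma_n\cdot\nu|+\|u_n-u\|_1.
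$$

The right side tends to zero, while Lemma 4.2 gives $\mathcal P(\tilde\Gamma)\ge c\operatorname{dist}(\gamma,\gamma_+)^2$. This is impossible for large $n$. The same argument applies to $\gamma_-$.

Thus $\Gamma$ lies in the annulus $N$ between $\gamma_-$ and $\gamma_+$, and Lemma 4.2 gives $\mathcal P(\Gamma)\ge0$. Outside $N$ we have $\iota_\Gamma=k\iota_\gamma$ with $k\in\{0,\pm1\}$. If $k=0$, then (4.2) gives $|\Gamma|\le\|u_n\|_{L^2(N)}|\Gamma|$. If $k=-1$, it gives $|\Gamma|\le-\int u_n\iota_\gamma+2\|u_n\|_{L^1(N)}$, where $\int u_n\iota_\gamma\to|\gamma|$. Both are impossible for thin $N$ and large $n$. Hence $k=1$ and $\|\iota_\Gamma-\iota_\gamma\|_2\le2|N|^{1/2}$. ∎

**Theorem 4.4.** *The map $S:L^2(\Omega)\to H_0^1(\Omega)$ is Newton differentiable at every $u\in H^1(\Omega)$:*

$$
\sup_{G\in\partial_BS(u+h)}\|S(u+h)-S(u)-Gh\|=o(\|h\|_2)\qquad\text{as }h\to0\text{ in }L^2(\Omega).
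$$

*Proof.* Let $t_n\searrow0$, $\|h_n\|_2=1$ and $G_n\in\partial_BS(u+t_nh_n)$. Along a subsequence, $h_n\rightharpoonup h$ in $L^2(\Omega)$ and $h_n\to h$ in $V^*$. By Proposition 2.5, it suffices to prove $G_nh\to\eta:=S'(u;h)$ along a further subsequence.

By Lemma 3.5 and convexity of the norm, there are $u_n\in H^1(\Omega)$ with

$$
\|u_n-u-t_nh_n\|_2\le t_n/n,\qquad \|G_nh-\eta\|\le\|G_0(u_n)h-\eta\|+1/n.
$$

Redefine $h_n=(u_n-u)/t_n$, which does not change the limit $h$. By Proposition 3.4, we may assume $v_n:=G_0(u_n)h\rightharpoonup v=G_\theta h$. We may also assume the conclusion of Lemma 4.3. For the loops of $y_n$, identity (4.2) becomes

$$
0<\int_\Gamma\rho_n=t_n\int h_n\iota_\Gamma-\mathcal P(\Gamma). \tag{4.3}
$$

We use the following consequence of (L1). A Borel family of loops of $y_n$ covers almost every point where its density is positive. Its union is an analytic set, and hence measurable.

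*Step 1: $\theta=0$ on $\{Rh<0\}$.* Testing the definition of $R$ with all parts of $e$ gives

$$
\int h\,\iota_\gamma=\int_\gamma Rh\,|\nabla e|\quad\text{for almost every loop }\gamma\text{ of }e.
$$

Recall that $Rh$ is constant along $\gamma$, and suppose that this constant is negative. By Lemma 4.3, the right side of (4.3) is then negative for every loop of $y_n$ meeting $\gamma$, once $n$ is large. So there is no such loop.

Almost every such $\gamma$ therefore meets $\mathcal I_n$ in zero length for large $n$. Dominated convergence in (2.5) gives $|\mathcal I_n\cap\{Rh<0\}|\to0$. Since $\nabla v_n$ vanishes outside $\mathcal I_n$, we conclude that $\nabla v=0$ on $\{Rh<0\}$.

*Step 2: $\theta=1$ on $\{Rh>0\}$.* Let $t_nw_n$ be the part of $y_n$ formed by the loops with $\mathcal P\ge0$, and let $m_n$ be its density. Then $w_n\in W_n$ and $T_n\nabla w_n=0$. Integrating (4.3) over these loops gives

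$$
\|w_n\|^2\le t_n^{-2}\int m_n\rho_n^2\le\langle h_n,w_n\rangle. \tag{4.4}
$$

All three terms are therefore bounded. In particular, $\int_{\{\rho_n\ge\varepsilon\}}|\nabla w_n|\le Ct_n/\varepsilon$, so $\nabla w_n\rightharpoonup0$ in $L^2(\mathcal I)$.

Put $x=R^*(Rh)^+$. By Proposition 2.5, $\nabla y_n/t_n\to\nabla x$ in $L^2(\mathcal A)$. By Lemma 4.3, almost every loop of $e$ eventually misses all loops of $y_n$ with $\mathcal P<0$. As in Step 1,

$$
|\mathcal B\cap\mathcal I_n\cap\{m_n<1\}|\to0.
$$

Hence $\nabla w_n=m_n\nabla y_n/t_n\to\nabla x$ in $L^2(\mathcal A)$, and so $w_n\rightharpoonup x$. Inequality (4.4) and the identity $\langle h,x\rangle=\|x\|^2$ make this convergence strong.

Testing the equation for $v_n$ with $w_n$ now gives $\int\nabla v\cdot\nabla x=\langle h,x\rangle$. This says that $\int(1-\theta)((Rh)^+)^2\,d\pi=0$.

The two steps show that $v=\eta$. Finally, $a_n(v_n)=\langle h,v_n\rangle\to\langle h,\eta\rangle=a(\eta)$, and Lemma 3.1(a) gives $v_n\to\eta$. This last energy argument parallels [9, Theorem 4.4]. ∎

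**Corollary 4.5.** *The map $S:L^2(\Omega)\to V$ is strictly Fréchet differentiable at every constant control. In particular, $c\mapsto S(c)$ belongs to $C^1(\mathbb R;V)$.*

*Proof.* If $u=0$, no loop satisfies $\gamma''=u\nu$. If $u$ is a nonzero constant, such a loop is a circle of radius $1/|u|$, and $\mathcal P(\gamma)\ge2\pi/|u|-\pi/|u|>0$. By Lemma 4.1, $e=0$. Now apply Corollary 3.9. ∎

## 5. Stationarity conditions

Consider the optimal control problem

$$
\min_{u\in U_{\rm ad}}f(u)=J(S(u))+\frac\alpha2\|u\|_2^2,\qquad U_{\rm ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}. \tag{5.1}
$$

Here $J\in C^1(V)$, $\alpha>0$ and $U_{\rm ad}\ne\emptyset$. Each bound either belongs to $H^1(\Omega)$ or is absent. We write $(\cdot,\cdot)$ for the $L^2$ scalar product. The regularity required in the previous sections is automatic at minimizers.

**Lemma 5.1.** *Every local minimizer $\bar u$ of (5.1) belongs to $H^1(\Omega)$.*

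*Proof.* Let $L=\|J'(S(\bar u))\|_{V^*}$. Lipschitz continuity of $S$ gives

$$
0\le\alpha(\bar u,h)+L\|h\|_{V^*}=\max_{\|p\|\le L}(\alpha\bar u+p,h)\qquad\forall h\in U_{\rm ad}-\bar u.
$$

By the minimax theorem, one $p\in V$ works for all $h$. Thus $\bar u=\min(u_b,\max(u_a,-p/\alpha))\in H^1(\Omega)$. ∎

By Proposition 2.5, every local minimizer is therefore *B-stationary*: $f'(\bar u;u-\bar u)\ge0$ for all $u\in U_{\rm ad}$.

**Theorem 5.2.** *Let $\bar u\in U_{\rm ad}\cap H^1(\Omega)$ and $j=J'(S(\bar u))$. Then $\bar u$ is B-stationary if and only if, for every $\mathcal F$-measurable $\mathcal B_1\subset\{Rj<0\}$, there is a weight $\theta$ with*

$$
\theta=1_{\mathcal B_1}\text{ on }\{Rj<0\},\qquad p=G_\theta j,\qquad (p+\alpha\bar u,u-\bar u)\ge0\quad\forall u\in U_{\rm ad}. \tag{5.2}
$$

*In this case $p$ and $\zeta=(1-\theta)Rj$ satisfy the M-stationarity conditions*

$$
\begin{gathered}
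a(p,v)+\int\zeta\,\hat v\,d\pi=\langle j,v\rangle\quad\forall v\in W+X,\\
\hat p\,\zeta=0\quad\text{or}\quad(\hat p>0\text{ and }\zeta>0)\qquad\text{a.e. on }\mathcal B.
\end{gathered}
$$

*If $U_{\rm ad}=L^2(\Omega)$, then $\hat p\ge0$ and $\zeta\ge0$, so $\bar u$ is strongly stationary.*

*Proof.* By (2.9) and the symmetry of $G_0$,

$$
f'(\bar u;h)=(\alpha\bar u+G_0j,h)+\int Rj\,(Rh)^+\,d\pi=\min_{\mathcal B_1}\max_\theta\,(\alpha\bar u+G_\theta j,h).
$$

The maximum runs over the weights that equal $1_{\mathcal B_1}$ on $\{Rj<0\}$. They form a convex, weak-$*$ compact set. The minimax theorem, applied for each $\mathcal B_1$, gives the equivalence.

The adjoint equation and the sign conditions follow from $\hat p=\theta Rj$. Without constraints, $p=-\alpha\bar u$ is independent of $\mathcal B_1$. Hence $\{Rj<0\}$ is a null set, which gives the last claim. ∎

## 6. A semismooth Newton algorithm

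Suppose that the load depends on the state, for instance through a feedback law or a coupled equation. This leads to

$$
u=\Phi(S(u)),\qquad \Phi\in C^1(V;H^1(\Omega)). \tag{6.1}
$$

Since $G_0(u)\in\partial_BS(u)$ for $u\in H^1(\Omega)$, a Newton step needs only the state and its active set. The biactive set does not have to be computed.

**Algorithm 1.** Choose $u_0\in H^1(\Omega)$. For $k=0,1,\dots$:

1. Compute $y_k=S(u_k)$.
2. Solve $d_k-\Phi'(y_k)G_0(u_k)d_k=\Phi(y_k)-u_k$.
3. Set $u_{k+1}=u_k+d_k$.

**Theorem 6.1.** *Let $\bar u$ solve (6.1) and put $\bar y=S(\bar u)$. Suppose that $I-\Phi'(\bar y)G_\theta$ is injective on $L^2(\Omega)$ for every weight $\theta$. If $\|u_0-\bar u\|_2$ is small, then Algorithm 1 is well defined and converges q-superlinearly to $\bar u$ in $L^2(\Omega)$. The hypothesis holds whenever $(\Phi'(\bar y)v,v)\le0$ for all $v\in V$.*

*Proof.* For $u\in H^1(\Omega)$, put $N(u)=I-\Phi'(S(u))G_0(u)$. Suppose that $u_n$ approximates $\bar u$, $\|h_n\|_2=1$ and $N(u_n)h_n\to0$. Along a subsequence, $h_n\rightharpoonup h$ and, by Proposition 3.4, $G_0(u_n)h_n\rightharpoonup G_\theta h$. Since $\Phi'(\bar y):V\to L^2(\Omega)$ is compact, we get $h_n\to h$ and $h=\Phi'(\bar y)G_\theta h$. This contradicts injectivity.

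By the Fredholm alternative, the operators $N(u)$ thus have uniformly bounded inverses near $\bar u$. The iterates stay in $H^1(\Omega)$, because $u_{k+1}=\Phi(y_k)+\Phi'(y_k)G_0(u_k)d_k$. By Theorem 4.4,

$$
N(u_k)(u_{k+1}-\bar u)=\Phi(y_k)-\Phi(\bar y)-\Phi'(y_k)G_0(u_k)(u_k-\bar u)=o(\|u_k-\bar u\|_2),
$$

which proves the convergence.

For the last claim, let $h=\Phi'(\bar y)v$ with $v=G_\theta h$. Then $\|v\|^2\le(h,v)\le0$, so $v=0$ and $h=0$. ∎

## 7. Conclusions

For the planar total variation inequality, we have determined the Bouligand subdifferential and proved Newton differentiability at every control in $H^1(\Omega)$, for arbitrary perturbations in $L^2(\Omega)$. The partitions used in the discrete theory persist as the extreme points of the subdifferential, provided they follow the closed curves that make up the biactive set. The admissible controls include all local minimizers of (5.1). The proofs use the decomposition into loops and the Sobolev regularity of the base control. Higher dimensions, multiply connected domains and base controls that are only in $L^2(\Omega)$ are not covered.
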